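\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\wfomc}{\mathrm{WFOMC}}
\newcommand{\Col}{\mathit{Col}}
\newcommand{\shp}{\#\mathrm{P}_1}
\newcommand{\bk}{\bm{k}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bL}{\bm{L}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}

\title{Weighted First Order Model Counting with Colourability Axioms:\\ A Dichotomy for Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted First Order Model Counting (WFOMC) for two-variable logic with counting quantifiers ($\mathrm{C}^2$) takes polynomial time in the domain size, even when one relation is required to be acyclic. Acyclicity says that the relation has a homomorphism to a fixed target, the ordered rationals. It is natural to ask which other targets give tractable axioms. We answer this for every finite undirected target graph $H$, in the usual setting where cardinality bounds or weights belong to the input. If $H$ is bipartite or has a loop, the axiom is known to be domain-liftable. We prove that in every other case it is $\shp$-hard, with no accompanying sentence at all: given $n$ and $m$ in unary, counting the labelled $H$-colourable graphs with $n$ vertices and $m$ edges is $\shp$-complete under Turing reductions. In particular, for each fixed $k\geq 3$, the exact probability that the random graph $G(n,m)$ is $k$-colourable is $\shp$-hard to compute.
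\end{abstract}

\section{Introduction}

Exact inference in Markov logic networks and related models comes down to evaluating
\[
\wfomc(\Phi,n)=\sum_{\omega\models\Phi}\mathrm{w}(\omega),
\]
where $\omega$ ranges over interpretations on a domain of size $n$. A class of sentences is \emph{domain-liftable} if this sum can be found in time polynomial in $n$. The two-variable fragment $\mathrm{FO}^2$ has this property \cite{VdB11,VMD14}, and so does $\mathrm{C}^2$ \cite{Kuz21}. With three variables the problem can be complete for $\shp$, the class of counting problems with unary input \cite{BVGS15}.

Malhotra and Serafini \cite{MS23} showed that $\mathrm{C}^2$ stays domain-liftable when a relation $R$ must form a Directed Acyclic Graph (DAG), and they proposed such axioms as a tool for enumerative combinatorics. Their axiom has a particular shape. If each atom $R(x,y)$ is read as the constraint $x<y$, then acyclicity says that \emph{the constraints have a solution}. Adding the solution to the vocabulary would count each DAG once for every topological order. Their inclusion-exclusion over sources counts it exactly once.

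For which other kinds of constraints can the solvable instances be counted? The basic test case is graph colouring. Read \cite{Read60} gave a formula for the number of graphs equipped with a $k$-colouring, and for $k=2$ it leads to the number of bipartite graphs \cite{HP73}. For $k\geq 3$ we know of neither an efficient formula nor a hardness result for the following question:
\begin{center}
\emph{How many graphs with $n$ vertices and $m$ edges are $k$-colourable?}
\end{center}
These graphs are also the skeletons of the DAGs with at most $k$ generations.

We show that this question is $\shp$-complete for every fixed $k\geq3$. More generally, we classify the axiom ``the graph has a homomorphism to $H$'' for all finite undirected graphs $H$ (Theorem~\ref{thm:main}). Either all of $\mathrm{C}^2$ with cardinality constraints stays liftable, or the axiom is already hard with a single constraint on the number of edges. The number of edges, or else the edge weight, is part of the input in all our hardness results.

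Axioms for trees \cite{vBK23}, linear orders \cite{TK23}, connectivity \cite{MBS25} and bipartiteness \cite{KKWW24} are known to be liftable. The closest negative result is that of Kuang et al.\ \cite{KKKWW25}, who prove hardness for two acyclic relations and for two linear orders. Their reductions, like those of \cite{BVGS15,Kuz26}, use a sentence built for the purpose. Here there is one relation and no sentence to design. Few $\shp$-complete problems are known \cite{Val79,BVGS15}, and Pak \cite{Pak18} surveys the wider question of which enumeration problems have efficient formulas.

Our dividing line is the one that Hell and Ne\v{s}et\v{r}il \cite{HN90} found for deciding whether a given graph is $H$-colourable. Their reductions do not carry over, because our input is just two numbers and gadgets cannot be attached to it. The proof has three parts. First, counting modulo primes recovers vertex sorts, colour lists and degree constraints from those two numbers. This is enough to enforce gadgets without cycles. Second, we show that every loopless non-bipartite $H$ has a \emph{switch}: a path that transmits a value or not, according to the colouring of a fixed finite graph. This part adapts ideas from Bulatov's proof \cite{Bul05} of the Hell--Ne\v{s}et\v{r}il theorem. Third, switches let one colourability test perform four connectivity tests on shared paths, and these force a grid.

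\section{Background}

We fix notation and collect the facts about WFOMC, unary counting and group actions that we need.

\subsection{Basic Notation}

We write $[n]=\{1,\dots,n\}$. Bold letters are vectors, and $|\bk|$ is the sum of the entries of $\bk$. Graphs are finite, undirected and simple, except that the non-empty target graph $H$ may have loops. A \emph{homomorphism} is a map between vertex sets that sends edges to edges. A graph is \emph{$H$-colourable} if it has a homomorphism to $H$. We let $g_H(n,m)$ be the number of $H$-colourable graphs on $[n]$ with $m$ edges.

For $X\subseteq V(H)$, the set $N(X)$ consists of the vertices with a neighbour in $X$, and $N(x)=N(\{x\})$. We call $X$ \emph{bipartite} if the induced graph $H[X]$ is bipartite. Two graphs are \emph{homomorphically equivalent} if each maps to the other. Every graph is equivalent to a \emph{core}, a graph whose endomorphisms are all automorphisms.

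\subsection{WFOMC}

Each predicate has one rational weight for its true ground atoms and one for its false ones, and $\mathrm{w}(\omega)$ is the product of these over all ground atoms. A \emph{cardinality constraint} restricts the number of true atoms of a predicate. As in \cite{Kuz21}, a lifted algorithm must run in time polynomial in $n$ and in the bit length of the weights.

For a sentence $\Psi=\forall xy.\Phi(x,y)$ with $\Phi$ quantifier-free, we use the terminology of \cite{MS23}. A \emph{1-type} fixes all atoms on one element. A \emph{2-table} fixes all atoms that involve both of two distinct elements. The sum $\wfomc(\Psi,\bk)$ ranges over the models with $k_i$ elements of 1-type $i$, and it is computable in polynomial time \cite{BVGS15}. Existential quantifiers, counting quantifiers and cardinality constraints can be eliminated by reductions that remain valid in the presence of an axiom \cite{VMD14,Kuz21}; see \cite[Lemma 2.3]{KKKWW25}.

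\subsection{Unary Counting Problems}

A function is in $\shp$ if it counts the accepting paths of a nondeterministic polynomial-time machine on a unary input \cite{Val79}. All numerical inputs in this paper are unary, and a fixed number of them can be paired into one. We write $A\leq B$ if $A$ is computable in polynomial time with an oracle for $B$. Hardness refers to these reductions. If a $\shp$-hard function is computable in polynomial time, then $\mathrm{ETIME}=\mathrm{NETIME}$; see \cite[Corollary 2.1]{KKKWW25}.

\begin{theorem}[{\cite[Lemma 3.2]{KKKWW25}}]\label{thm:tiling}
There is a finite set of tiles, with a horizontal and a vertical compatibility relation and with distinguished tiles $t_1,\dots,t_4$, for which the following problem is $\shp$-hard. Given $n,m\geq1$, count the tilings of the square of side $n+m+2$ whose first row is $t_1t_2t_3^nt_4^m$.
\end{theorem}

We use a version of this problem stated in terms of permutations. A \emph{cell system} is a finite set of \emph{kinds}, each with a parity $(\pi_1,\pi_2)\in\{0,1\}^2$, and two binary relations $C_1,C_2$ on kinds. The parities of two kinds related by $C_j$ differ in coordinate $j$ and agree in the other. Let $\Omega$ be a set of cells, $n_\kappa$ of them of kind $\kappa$. A pair $(\rho_1,\rho_2)$ of permutations of $\Omega$ is \emph{compatible} if the kinds of $x$ and $\rho_jx$ are related by $C_j$, for all $x$ and $j$. Let $A(\bn)$ be the number of compatible pairs that commute.

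\begin{proposition}\label{prop:cells}
There is a cell system for which $A$ is $\shp$-hard.
\end{proposition}

The proof is a routine encoding and appears in the Appendix.

\subsection{Counting Modulo Primes}\label{sec:primes}

If a $p$-group acts on a finite set, then the size of the set is congruent modulo $p$ to the number of fixed points. All our counts have polynomially many bits. By the Chinese remainder theorem and Chebyshev's bounds, it is therefore enough to compute a count modulo each prime $p$ above a polynomial threshold, in time polynomial in $p$.

Let $p$ be odd, and index the coordinates of $\Z_p^a$ by $0,\dots,a-1$. Let $\mathcal{P}_a$ consist of the permutations that add to each coordinate an arbitrary function of the higher coordinates. This is a transitive $p$-group, a Sylow subgroup of the symmetric group. Its invariant graphs were used in parameterized counting by D\"oring, Marx and Wellnitz \cite{DMW24}.

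The orbit of a pair $\{x,x'\}$ is determined by the highest coordinate $d$ in which $x$ and $x'$ differ, together with $\pm(x_d-x'_d)$. For each $d$ there are thus $(p-1)/2$ orbits, each of size $p^{a+d}$. An invariant graph is given by symmetric sets $D_0,\dots,D_{a-1}\subseteq\Z_p\setminus\{0\}$ of differences, which we call its \emph{layers}.
\begin{itemize}
\item Observation 1. Deleting an empty layer, with its coordinate, gives a homomorphically equivalent graph. Forgetting the coordinate is a homomorphism one way, and setting it to $0$ is a homomorphism the other way.
\item Observation 2. A graph with $s$ non-empty layers has a clique of size $2^s$. Choose $\delta_d\in D_d$ in each such layer, let $x_d$ range over $\{0,\delta_d\}$, and set the other coordinates to $0$.
\end{itemize}

\section{WFOMC with Colourability Axiom}

We define the axiom and dispose of the tractable case. The next three subsections carry out the three parts of the hardness proof, and the last one draws consequences.

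\begin{definition}
An interpretation $\omega$ is a model of $\Phi\land \Col_H(E)$ if it is a model of $\Phi$ and it interprets the binary predicate $E$ as the symmetric, irreflexive edge relation of an $H$-colourable graph.
\end{definition}

With unit weights, $\wfomc(\Col_H(E)\land(|E|=2m),n)=g_H(n,m)$. The bipartite case of the next proposition is due to Kuang et al.\ \cite{KKWW24}. We include a short proof by the splitting method of \cite{MS23}.

\begin{proposition}\label{prop:easy}
If $H$ is bipartite or has a loop, then $\mathrm{C}^2$ with cardinality constraints and the axiom $\Col_H(E)$ is domain-liftable.
\end{proposition}

\begin{proof}
If $H$ has a loop or has no edge, the axiom is an $\mathrm{FO}^2$ sentence. Otherwise it says that $E$ is bipartite. It suffices to treat $\Psi=\forall xy.\Phi(x,y)$, where $\Phi$ makes $E$ symmetric and irreflexive. Put $a(\bk)=\wfomc(\Psi\land\Col_H(E),\bk)$, with $a(\bm 0)=1$. Let $b(\bk)$ be the weighted count of models of $\Psi$ equipped with a proper 2-colouring, which is an $\mathrm{FO}^2$ count. Let $r_{ij}$ be the total weight of the 2-tables without an $E$-edge that $\Psi$ allows between 1-types $i$ and $j$. Then
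\[
b(\bk)=\sum_{\bk'+\bk''=\bk}\binom{|\bk|}{|\bk'|}\,a(\bk')\,a(\bk'')\prod_{i,j}r_{ij}^{k'_ik''_j},
\]
since both sides count a bipartite model with $c$ components $2^c$ times. For $\bk\neq\bm0$ the term $a(\bk)$ has coefficient $2$, so the equation determines it from smaller vectors.
\end{proof}

From here until Theorem~\ref{thm:main}, $H$ is loopless and not bipartite. Replacing $H$ by its core does not change $g_H$, so we assume that $H$ is a core.

\subsection{Lists and Sorts}

\begin{definition}
A \emph{frame} is a fixed graph $F$ that contains $H$ as a subgraph. Its vertices are \emph{hubs}. A \emph{state} is a homomorphism $f\colon F\to H$ that is the identity on $H$. A \emph{list} $L$ assigns a set $L(f)\subseteq V(H)$ to each state. It is \emph{thin} if $L(f)$ is bipartite for every state $f$. Basic and admissible lists are generated by three rules:
\begin{itemize}
\item for each hub $h$, the list $f\mapsto N(f(h))$ is \emph{basic};
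\item a finite intersection of basic lists is \emph{admissible}, the empty intersection being $V(H)$;
\item if $L$ is admissible and thin, then $N(L)\colon f\mapsto N(L(f))$ is basic.
\end{itemize}
\end{definition}

Let $\bL=(L_1,\dots,L_b)$ be a sequence of basic lists. An \emph{instance} is a graph $G$ with sets $P_1,\dots,P_b\subseteq V(G)$. It is \emph{solvable} if, for some state $f$, some homomorphism $G\to H$ sends each $P_j$ into $L_j(f)$. Let $c_{\bL}(n,m,\bm t)$ be the number of solvable instances on $[n]$ with $m$ edges and $|P_j|=t_j$ for all $j$.

\begin{proposition}\label{prop:hubs}
If $\bL$ consists of the lists $f\mapsto N(f(h))$, one for each hub $h$, then $c_{\bL}\leq g_H$.
\end{proposition}

\begin{proof}
Number the hubs $1,\dots,r$. Call a graph on the disjoint union of $[n]$ and $V(F)$ an \emph{outer graph}. Its weight is a monomial with a factor $y$ for each edge inside $[n]$, a factor $y_h$ for each edge from $[n]$ to hub $h$, and a factor $y_{h,h'}$ for each edge between hubs $h>h'$. Let $Z$ be the total weight of the $H$-colourable outer graphs.

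An instance becomes an outer graph when we add $F$ and join each hub $h$ to $P_h$. Any $H$-colouring of this graph restricts to an automorphism of the core $H$, which we can undo. So the instance is solvable exactly when its outer graph is $H$-colourable. Hence $c_{\bL}(n,m,\bm t)$ is a coefficient of $Z$, and it suffices to compute $Z$ modulo each prime $p>2n^2+3$.

Put $q=|V(H)|$, $a_0=0$ and $a_h=qr3^h$ for $h\in[r]$. Replace hub $h$ by a block $B_h=\Z_p^{a_h}$, so that there are $n'=n+\sum_{h\in[r]}p^{a_h}$ vertices. Let $\prod_h\mathcal{P}_{a_h}$ act on the blocks and fix $[n]$. Every orbit of pairs has size $p^s$ for some $s$, which we call its \emph{exponent}. The orbits are as follows.
\begin{center}
\begin{tabular}{lll}
pairs & exponent & number of orbits\\\hline
inside $[n]$ & $0$ & $\binom n2$\\
between $[n]$ and $B_h$ & $a_h$ & $n$\\
between $B_h$ and $B_{h'}$, $h>h'$ & $a_h+a_{h'}$ & $1$\\
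inside $B_h$, in layer $d<a_h$ & $a_h+d$ & $(p-1)/2$
\end{tabular}
\end{center}
The intervals $[a_h,2a_h)$ are disjoint, so each exponent has fewer than $p$ orbits. The base-$p$ digits of the number of edges of an invariant graph therefore say how many orbits of each exponent it contains.

The digits cannot tell the edges inside a block from the edges that leave it. We cancel the former by repeating layers. For hub $h$, form the word $w_h=y_h\,y_{h,1}\cdots y_{h,h-1}$ of $h$ variables. Given $\bm j\in[q]^r$, attach variables $u_s$ to certain exponents $s$. Put $u_0=y$. Attach the letters of $w_h$, in order, to $a_h+a_0,\dots,a_h+a_{h-1}$. Attach $j_h-1$ further copies of $w_h$ to the next $(j_h-1)h$ exponents, all of which are below $2a_h$. Define
\[
Z_{\bm j}=\sum_{\bm e}g_H\Big(n',\sum_se_sp^s\Big)\prod_su_s^{e_s},
\]
where $s$ runs over the exponents that carry a variable, and $0\leq e_s<p$. The number of exponents is constant. So $Z_{\bm j}$ takes $p^{O(1)}$ oracle calls, each with arguments of size $p^{O(1)}$.

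Modulo $p$, only invariant graphs contribute to $Z_{\bm j}$. Such a graph consists of an outer graph and, for each hub $h$, a sequence of $j_h$ \emph{stacks}. Here a stack is a choice of the $h$ layers of $B_h$ that belong to one copy of $w_h$. All other layers are empty. The monomial of the graph is the weight of its outer graph times one factor for each stack. This factor does not depend on the position of the stack, and it is $1$ for an empty stack, that is, one whose layers are all empty.

All vertices of a block have the same neighbours outside it. Replacing the graph in a block by a homomorphically equivalent one therefore preserves $H$-colourability. By Observation 1, colourability depends only on the outer graph and on the sequence of non-empty stacks at each hub. By Observation 2, these sequences have length less than $q$ in a colourable graph. A given sequence of length $i$ can be placed among $j$ stacks in $\binom ji$ ways. For $0\leq i<q$,
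\[
\sum_{j=1}^q(-1)^{j-1}\binom qj\binom ji=
\begin{cases}1&\text{if }i=0,\\0&\text{otherwise,}\end{cases}
\]
because the $q$th finite difference of a polynomial of degree $i$ vanishes. Consequently
\begin{equation}\label{eq:cancel}
Z\equiv\sum_{\bm j\in[q]^r}\Big(\prod_{h=1}^r(-1)^{j_h-1}\binom q{j_h}\Big)Z_{\bm j}\pmod p,
\end{equation}
which gives $Z$ modulo $p$.
\end{proof}

Thin lists rule out edges inside a block altogether. This lets us use many blocks of the same size.

\begin{definition}
Fix $\bL$ and sets $J_1,\dots,J_\sigma\subseteq[b]$ such that each list $\bigcap_{j\in J_i}L_j$ is thin. The input to the \emph{sorted count} consists of disjoint sets $V_0,\dots,V_\sigma$, numbers $e_{ii'}$ for $0\leq i\leq i'\leq\sigma$, and numbers $t_j$. Its value is the number of solvable instances on $\bigcup_iV_i$ such that:
\begin{itemize}
\item there are $e_{ii'}$ edges between $V_i$ and $V_{i'}$, or inside $V_i$ when $i=i'$;
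\item $P_j$ consists of $t_j$ elements of $V_0$ together with all $V_i$ for which $i\geq1$ and $j\in J_i$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:sorts}
Every sorted count reduces to $c_{\bL}$.
\end{proposition}

\begin{proof}
Let $n_i=|V_i|$, and let $p>(\sum_in_i)^2$ be an odd prime. We may assume that all $e_{ii'}$ and $t_j$ are less than $p$, since otherwise the count is $0$. Put $a_0=0$ and $a_i=3^i$ for $i\geq1$. The sums $a_i+a_{i'}$ with $i\leq i'$ are distinct. Replace each element of $V_i$ by a block of size $p^{a_i}$, on which its own cyclic group acts by rotation. Query $c_{\bL}$ at
\[
n'=\sum_in_ip^{a_i},\qquad m'=\sum_{i\leq i'}e_{ii'}p^{a_i+a_{i'}},\qquad t'_j=t_j+\sum_{i\geq 1:\,j\in J_i}n_ip^{a_i}.
\]
Modulo $p$, the answer counts the invariant solvable instances. In these, each $P_j$ is a union of blocks, and the digits of $t'_j$ force it to have the required form.

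Suppose that a block with $i\geq1$ contains an edge. By invariance it contains a cycle whose length is a power of $p$. This odd cycle would have to map into a bipartite set, which is impossible. So blocks contain no edges, and any two blocks are joined completely or not at all. Contracting the blocks preserves solvability in both directions, and the digits of $m'$ force the numbers $e_{ii'}$. The answer is thus congruent to the sorted count.
\end{proof}

\begin{proposition}\label{prop:lists}
Every finite set of basic lists is contained in a sequence $\bL$ with $c_{\bL}\leq g_H$.
\end{proposition}

\begin{proof}
Start from Proposition~\ref{prop:hubs} and append one list at a time. The number of steps is constant. So it suffices to show $c_{\bL,N(L)}\leq c_{\bL}$ when $L$ is a thin intersection of members of $\bL$.

Fix $n,m,\bm t$, and write $c_s=c_{\bL,N(L)}(n,m,\bm t,s)$. The value $c_0$ is $c_{\bL}(n,m,\bm t)$. Let $d(j,k)$ be the sorted count with $V_0=[n]$, with the given $\bm t$, with $j$ vertices in $V_1$ carrying the list $L$, and with $e_{00}=m$, $e_{01}=k$, $e_{11}=0$. For $k\geq1$, some vertex of $V_1$ is not isolated, so isolated vertices of $V_1$ do not affect solvability. Inclusion-exclusion gives
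\[
\sum_{j=0}^k(-1)^{k-j}\binom kjd(j,k)=\sum_{s=1}^k\mathrm{Surj}(k,s)\,c_s,
\]
where $\mathrm{Surj}(k,s)$ is the number of surjections $[k]\to[s]$. Indeed, the left side counts the solvable instances in which each of $k$ vertices of $V_1$ has exactly one neighbour. Their only effect is to impose $N(L)$ on the set of these neighbours. The equations for $k=1,\dots,n$ are triangular with diagonal entries $k!$, so they determine $c_1,\dots,c_n$.
\end{proof}

\begin{definition}
A \emph{specification} consists of finitely many sorts, a thin admissible list for each sort, a set of pairs of sorts between which edges are allowed, and finitely many \emph{rules}. A rule $(i,\Sigma)$, with $i\notin\Sigma$, says that every vertex of sort $i$ has exactly one neighbour whose sort is in $\Sigma$.
\end{definition}

\begin{proposition}\label{prop:spec}
Fix a specification. Given a vertex set $V_i$ for each sort, counting the solvable graphs that obey the specification reduces to $g_H$.
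\end{proposition}

\begin{proof}
A rule $(i,\Sigma)$ holds exactly when there are $|V_i|$ edges from $V_i$ to the sorts in $\Sigma$, and no vertex of $V_i$ lacks such an edge. We handle the second condition by inclusion-exclusion. That is, we sum with signs over sets of marked pairs (vertex, rule), and require each marked vertex to have no edge of the kind that the rule concerns.

Split each sort according to the marks on its vertices. All conditions now concern only the numbers of edges between the new sorts. So each term is a sum of polynomially many sorted counts with $V_0=\emptyset$. A term depends only on the sizes of the new sorts, so the terms fall into polynomially many groups, whose sizes are products of multinomial coefficients. Now apply Propositions~\ref{prop:sorts} and~\ref{prop:lists}.
\end{proof}

\subsection{Switches}

We next look for a useful frame. The following example shows what is wanted.

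\begin{example}
Let $H$ be the triangle on $\{0,1,2\}$. Consider a path $x,v,y$, where $x$ and $y$ have the list $\{1,2\}$ and $v$ is adjacent to a hub. If the hub has colour $0$, then $x$ and $y$ must have the same colour. If the hub has colour $1$, then $v$ can take colour $0$, and $x$ and $y$ can be coloured independently.
\end{example}

The \emph{definable} subsets of $V(H)$ are generated from $V(H)$ and the singletons by taking intersections, and by passing from a bipartite set $X$ to $N(X)$. In a core we have $\{c\}=\bigcap_{u\in N(c)}N(u)$, since otherwise $c$ could be folded onto another vertex. Hence a definable set, viewed as a constant list, is admissible over every frame. We can also confine a hub to exactly a given definable set by enlarging the frame. By induction on the definition, we either join the hub to vertices of $H$ or give it new, suitably confined neighbours.

Let $U$ be an inclusion-minimal definable set that is not bipartite. Thus \emph{every definable proper subset of $U$ is bipartite}. Write $N_U(X)=N(X)\cap U$, and let $\ell+2$ be the length of a shortest odd cycle in $H[U]$.

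\begin{proposition}\label{prop:U}
If $X\subseteq U$ is definable, then so is $N_U(X)$. For $w\in U$ and $j\leq\ell$, the set $N_U^j(w)$ is bipartite. Any two vertices of $U$ lie together in $N_U^\ell(w)$ for some $w\in U$.
\end{proposition}

\begin{proof}
Let $w$ have a neighbour in $U$, and let $j\leq\ell$. The set $N_U^j(w)$ misses $w$ if $j$ is odd, and misses the neighbours of $w$ if $j$ is even. By induction on $j$, it is a definable proper subset of $U$, and so it is bipartite. Hence $N_U^{\ell+1}(w)$ is definable too.

If $w$ lies on a shortest odd cycle, then $N_U^{\ell+1}(w)$ contains that cycle and therefore equals $U$. So $H[U]$ is connected, and every neighbour of $w$ lies on a closed walk of length $\ell+2$, which must be a shortest odd cycle. By connectivity, every vertex of $U$ lies on such a cycle. Any two vertices are therefore joined by a walk of length $\ell+1$, and hence by one of length $2\ell$. Its midpoint proves the last claim. The first claim holds for proper subsets because they are bipartite, and for $U$ because $N_U(U)=U$.
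\end{proof}

A \emph{derived graph} is a loopless, undirected, non-bipartite graph $K$ of the following form. Its vertex set is a definable set $W\subseteq U$. For some $r\geq 1$ and definable sets $X_0,\dots,X_r\subseteq U$ with $X_0=X_r=W$, two vertices $x,y$ are adjacent exactly when $H$ has a walk $x=v_0,\dots,v_r=y$ with all $v_j\in X_j$.

The graph $H[U]$ is derived. Choose a derived graph $K$ with $|W|$ minimal. If its shortest odd cycle has length $g$, replace adjacency by the existence of a walk of length $g-2$ in $K$. The result is a derived graph on $W$ that contains a triangle, so we assume that $K$ contains one. Write $\Gamma(X)$ for neighbourhoods in $K$. By Proposition~\ref{prop:U}, $\Gamma$ preserves definability. By minimality, every definable proper subset of $W$ induces a bipartite subgraph of $K$.

\begin{proposition}\label{prop:S}
There is a non-empty definable independent set $S$ of $K$ such that $K[\Gamma(S)]$ is bipartite and
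\begin{equation}\label{eq:closed}
\text{every common neighbour in $K$ of two adjacent vertices of $\Gamma(S)$ lies in $S$.}
\end{equation}
Moreover, every vertex of $K$ lies in a triangle.
\end{proposition}

\begin{proof}
All adjacencies in this proof are in $K$. If $w$ lies in a triangle, then $\Gamma(\Gamma(w))$ contains that triangle and so equals $W$. Hence $K$ is connected, and every edge at $w$ lies in a triangle. By connectivity, so does every edge and every vertex. It follows that for definable $X\subseteq W$,
\begin{equation}\label{eq:dom}
X\text{ contains an edge}\iff\Gamma(X)=W.
\end{equation}
Indeed, if $X$ contains an edge, then $\Gamma(X)$ contains a triangle. Conversely, if $\Gamma(X)=W$, then $X$ is non-empty and its vertices have neighbours in $X$.

Let $S$ be a maximal definable independent set. It is non-empty because singletons are definable. The set $\Gamma(S)$ misses $S$, so $K[\Gamma(S)]$ is bipartite. Consider the definable set
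\[
S'=\bigcap_{z\in W}\Gamma\big(\Gamma(S)\cap\Gamma(z)\big).
\]
A vertex $y$ lies in $S'$ exactly when it shares a neighbour in $\Gamma(S)$ with every $z$, that is, when $\Gamma(\Gamma(S)\cap\Gamma(y))=W$. By \eqref{eq:dom}, this means that $\Gamma(S)\cap\Gamma(y)$ contains an edge.

Every vertex lies in a triangle, so $S\subseteq S'$. The set $\Gamma(S)$ contains no triangle, so it misses $S'$. Thus $\Gamma(S')$ misses $S$, and $S'$ is independent by \eqref{eq:dom}. Maximality gives $S'=S$, which proves \eqref{eq:closed}.
\end{proof}

Let $T^d$ be the graph on $\Z_3^d$ in which two points are adjacent when they differ in every coordinate. As in \cite{Bul05}, we study homomorphisms from these powers of the triangle.

\begin{proposition}\label{prop:J}
Let $\varphi\colon T^d\to K$ be a homomorphism with $\varphi(\bm0)\in S$. There is a set $J(\varphi)\subseteq[d]$ such that $\varphi(x)\in S$ exactly when $x$ vanishes on $J(\varphi)$. Moreover, $2^{|J(\varphi)|}\leq|W|$.
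\end{proposition}

\begin{proof}
Let $X=\varphi^{-1}(S)$ and $x,x'\in X$. We claim that $X$ contains every point $w$ that agrees with $x$ and $x'$ wherever they agree with each other. In each coordinate $i$, call the two values other than $w_i$ by the names $u_i$ and $v_i$, in such a way that $u_i\neq x_i$ and $v_i\neq x'_i$. If $x_i=x'_i=w_i$, either order works. If $x_i\neq x'_i$, at least one does. Then $u,v,w$ form a triangle and $\varphi(u),\varphi(v)\in\Gamma(S)$. So $w\in X$ by \eqref{eq:closed}.

By the claim, the supports of the points of $X$ are closed under union. Let $J(\varphi)$ be the complement of the largest support. Applying the claim to $\bm 0$ and a point with this support proves the first statement.

Suppose that $x,x'\in\{1,2\}^d$ have the same image and that $x_j\neq x'_j$ for some $j\in J(\varphi)$. Then $\varphi(x')=\varphi(x)$ and $\varphi(-x)$ are adjacent vertices of $\Gamma(S)$. The point $w$ with $w_j=x_j$ and all other coordinates $0$ is adjacent to both $x'$ and $-x$. By \eqref{eq:closed} it lies in $X$, which contradicts $w_j\neq0$. So $\varphi$ takes at least $2^{|J(\varphi)|}$ values.
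\end{proof}

Let $\M=\{0,1\}^2$, and call its four elements \emph{modes}.

\begin{proposition}\label{prop:switch}
There are a frame, a bipartite definable set $L_0$, an equivalence relation $\theta$ on $L_0$, inequivalent vertices $b_1,b_2\in L_0$, an integer $\lambda\geq3$, and thin admissible lists $L_{I,1},\dots,L_{I,\lambda}$ for each $I\subseteq\M$, with the following properties. Call $(x,y)\in L_0^2$ \emph{$I$-linked} in state $f$ if $H$ has a walk $x,v_1,\dots,v_\lambda,y$ with all $v_j\in L_{I,j}(f)$.
\begin{enumerate}
\item[(a)] For every state there is a mode $i$ such that, for all $I\ni i$, every $I$-linked pair is $\theta$-equivalent.
\item[(b)] For every mode $i$ there is a state in which $(b_1,b_1)$ and $(b_2,b_2)$ are $I$-linked for all $I$, and $(b_1,b_2)$ and $(b_2,b_1)$ are $I$-linked for all $I\not\ni i$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The two values.} Put $L_0=\Gamma(S)$. It is a definable proper subset of $U$, so it is bipartite in $H$. Let $\theta$ relate the vertices joined by a walk of even length in $K[\Gamma(S)]$.

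Among all $d\geq1$ and all homomorphisms $\varphi\colon T^d\to K$ with $\varphi(\bm0)\in S$, choose one with $|J(\varphi)|$ maximal. Such homomorphisms exist by Proposition~\ref{prop:S}, and the maximum exists by Proposition~\ref{prop:J}. The points of $\{1,2\}^d$ map into $\Gamma(S)$. The images of $(1,\dots,1)$ and $(2,\dots,2)$ are adjacent in the bipartite graph $K[\Gamma(S)]$, so they are inequivalent. Hence two points of $\{1,2\}^d$ that differ in just one coordinate have inequivalent images. After reordering the coordinates, these points are $(1,z)$ and $(2,z)$. Put
\[
\begin{gathered}
b_1=\varphi(1,z),\qquad b_2=\varphi(2,z),\qquad a=\varphi(0,\bm0),\qquad a'=\varphi(1,\bm0),\\
c_1=\varphi(2,-z),\qquad c_2=\varphi(1,-z),\qquad c=\varphi(0,-z).
\end{gathered}
\]
In $K$, the vertex $c_j$ is adjacent to $b_j$ and $a$, while $c$ is adjacent to $b_1$, $b_2$ and $a'$. If $a'$ were in $S$, then $c$ would be in $\Gamma(S)$, and $b_1,b_2$ would be equivalent. So $a'\notin S$, which means that $1\in J(\varphi)$.

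\emph{The frame.} Start from $H$, and add a hub for each point of $T^{4+(d-1)}$, with the first four coordinates indexed by $\M$. Confine these hubs to $W$. Replace each edge of this power by a path of length $r$ whose inner hubs are confined to $X_1,\dots,X_{r-1}$. Confine each point $(v,v,v,v,u)$, with $v\in\Z_3$ and $u\in\Z_3^{d-1}$, to the single value $\varphi(v,u)$. The restrictions of states to the points are then exactly the homomorphisms $\psi\colon T^{d+3}\to K$ with $\psi(v,v,v,v,u)=\varphi(v,u)$.

For such a $\psi$, the set $J(\psi)$ agrees with $J(\varphi)$ on the last $d-1$ coordinates. It meets $\M$ because $1\in J(\varphi)$. By the maximality of $|J(\varphi)|$, it meets $\M$ in exactly one mode $i$. Let $h_I$ be the point that is $1$ on $\M\setminus I$ and $0$ elsewhere. Then
\begin{equation}\label{eq:on}
\psi(h_I)\in S\quad\text{for all }I\ni i.
\end{equation}
For each mode $i$ we also have the particular homomorphism $\psi_i(x,u)=\varphi(x_i,u)$. It sends $h_I$ to $a$ if $i\in I$, and to $a'$ otherwise.

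\emph{The lists.} A \emph{guard} is a list $f\mapsto N_U^\ell(f(w))$, where $w$ is a new hub that is confined to $U$ and otherwise unconstrained. By Proposition~\ref{prop:U}, a guard is admissible and thin, and the choice of $f(w)$ can make it contain any two vertices of $U$. Write $\widehat L$ for the intersection of a list $L$ with a guard, using a fresh guard at each occurrence. For each $I$, define
\[
Y_1=\widehat{X_1}\cap N(f(h_I)),\qquad Y_{j+1}=\widehat{X_{j+1}}\cap N(Y_j)\quad(1\leq j<r).
\]
These lists are admissible and thin, and $Y_r(f)\subseteq\Gamma(f(h_I))$. Consider the sequence
\begin{equation}\label{eq:wire}
\widehat{X_1},\dots,\widehat{X_{r-1}},\ Y_r,\ \widehat{X_1},\dots,\widehat{X_{r-1}}.
\end{equation}

If $x,y\in L_0$ are linked through \eqref{eq:wire}, then they have a common $K$-neighbour in $\Gamma(f(h_I))$. When $I$ contains the mode $i$ of \eqref{eq:on}, this neighbour lies in $\Gamma(S)$. This proves (a).

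For (b), extend $\psi_i$ to a state. If $i\in I$, link $b_j$ to itself through the middle vertex $c_j$. If $i\notin I$, link all four pairs through the middle vertex $c$. In either case we need at most two witnessing walks from $f(h_I)$ to the middle, two from $\{b_1,b_2\}$ to the middle, and two from the middle to $\{b_1,b_2\}$. So each guard has to contain at most two vertices, and we colour its hub accordingly.

Finally, let $L_{I,1},\dots,L_{I,\lambda}$ consist of two copies of \eqref{eq:wire} separated by $L_0$. Both properties persist, and $\lambda\geq3$.
\end{proof}

\subsection{Grids}

We now use switches to test whether two permutations commute.

\begin{proposition}\label{prop:grid}
For every cell system, $A\leq g_H$.
\end{proposition}

\begin{proof}
Let $\Omega$ have $\nu\geq1$ cells. Compatible pairs exist only if the four parity classes have equal size, so we assume that $4$ divides $\nu$.

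\emph{Commutation and components.} For a compatible pair $(\rho_1,\rho_2)$ and a mode $i=(i_1,i_2)$, let $G_i$ be the graph on $\Omega$ with the edges $\{x,\rho_jx\}$ for which $\pi_j(x)=i_j$, where $j=1,2$. It is the union of two perfect matchings, one changing each parity bit. Each component is therefore a cycle that visits all four parities.

For a cell $x$ of parity $i$, the graph $G_i$ contains the paths $x,\rho_1x,\rho_2\rho_1x$ and $x,\rho_2x,\rho_1\rho_2x$. So the component of $x$ has size $4$ exactly when $\rho_2\rho_1x=\rho_1\rho_2x$. Hence the pair commutes exactly when all components of all four graphs $G_i$ have size $4$.

\emph{Networks.} Fix a cell $s$, and add a new vertex $t$. Give $s$ the list $\{b_1\}$, give $t$ the list $\{b_2\}$, and give all other cells the list $L_0$. An \emph{$I$-wire} from $x$ to $y$ is a path $x,v_1,\dots,v_\lambda,y$ whose inner vertices are new, where $v_j$ has the list $L_{I,j}$. We allow $x=y$. The wire is \emph{active} in the modes of $I$. Given $\bm u,\bm v\in\mathbb{N}^{\M}$, a \emph{network} consists of:
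\begin{itemize}
\item a compatible pair $(\rho_1,\rho_2)$, and for each $x$ and $j$ a wire from $x$ to $\rho_jx$ that is active in the modes $i$ with $i_j=\pi_j(x)$;
\item for each mode $i$, a sequence of $u_i$ \emph{extra} $\{i\}$-wires, each from an arbitrary cell to an arbitrary cell;
\item for each mode $i$, a sequence of $v_i$ \emph{terminal} $\{i\}$-wires, each from an arbitrary cell to $t$.
\end{itemize}

A network is unsolvable exactly when, in every mode, the active wires connect $s$ to $t$. If they do, then a solution would make $b_1$ and $b_2$ equivalent, by Proposition~\ref{prop:switch}(a). If they fail to do so in mode $i$, colour the cells connected to $s$ in that mode with $b_1$, and colour the other cells and $t$ with $b_2$. This extends to a solution by Proposition~\ref{prop:switch}(b).

Let $D(\bm u,\bm v)$ be the number of solvable networks. We claim that $D\leq g_H$. The \emph{type} of a wire from $x$ to $\rho_jx$ consists of $j$ and the kinds of its two ends. The extra wires of each mode form one more type, and so do the terminal wires of each mode. Use one sort for $s$, one for $t$, one for the remaining cells of each kind, and one for each wire type and position in $[\lambda]$. Impose these rules, and allow only the edges that they mention:
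\begin{itemize}
\item consecutive positions of a wire type are joined by a perfect matching;
\item each vertex in position $1$ or $\lambda$ has exactly one neighbour among the ends that its type permits there;
\item for each $j$, each cell has exactly one neighbour in position $1$, and exactly one in position $\lambda$, among the types belonging to $\rho_j$.
\end{itemize}
Suppose that there are $k$ wires of some type. A given network can be laid out on the sorts of this type in $(k!)^\lambda$ ways if the type belongs to $\rho_1$ or $\rho_2$. For the other types the wires are numbered by their first positions, and there are $(k!)^{\lambda-1}$ ways. We apply Proposition~\ref{prop:spec}, divide by these factors, and sum over the polynomially many choices for the numbers of wires of each type. This proves the claim.

\emph{Removing the terminal wires.} Fix a compatible pair and the extra wires. Let $k_i$ be the number of cells that $G_i$ and the extra wires of mode $i$ do not connect to $s$, so that $0\leq k_i<\nu$. With $0^0=1$, the number of choices of terminal wires that give a solvable network is
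\[
\prod_{i\in\M}\nu^{v_i}-\prod_{i\in\M}\big(\nu^{v_i}-k_i^{v_i}\big).
\]
Let $Q(X)=\sum_v\alpha_vX^v$ be the polynomial of degree $\nu$ with $Q(0)=1$ and $Q(1)=\dots=Q(\nu)=0$. Multiply the displayed number by $\prod_i\alpha_{v_i}$ and sum over $\bm v$. The result is $-\prod_iQ(k_i)$, which is $-1$ if all $k_i$ vanish and $0$ otherwise. Therefore
\[
C(\bm u):=-\sum_{\bm v}D(\bm u,\bm v)\prod_{i\in\M}\alpha_{v_i}
=\sum_{(\rho_1,\rho_2)}\ \prod_{i\in\M}\mathrm{conn}(G_i,u_i).
\]
Here $\mathrm{conn}(G,u)$ counts the sequences of $u$ ordered pairs of cells that, together with $G$, connect $\Omega$.

\emph{Removing the extra wires.} M\"obius inversion on the lattice of set partitions \cite{Rota64} gives
\[
\mathrm{conn}(G,u)=\sum_\Pi(-1)^{|\Pi|-1}(|\Pi|-1)!\,\Big(\sum_{B\in\Pi}|B|^2\Big)^u,
\]
where $\Pi$ ranges over the partitions of $\Omega$ into unions of components of $G$. For $G=G_i$, every part has at least $4$ cells, so $\sum_B|B|^2\geq4\nu$. Equality holds exactly when all components have size $4$ and $\Pi$ is the partition into components.

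Let $\sum_u\beta_uX^u$ be the polynomial of degree $\nu^2$ that is $1$ at $4\nu$ and $0$ at the other integers in $[0,\nu^2]$. Then $\sum_u\beta_u\,\mathrm{conn}(G_i,u)$ equals $(-1)^{\nu/4-1}(\nu/4-1)!$ if all components of $G_i$ have size $4$, and $0$ otherwise. By the first step,
\[
\sum_{\bm u}C(\bm u)\prod_{i\in\M}\beta_{u_i}=\big((\nu/4-1)!\big)^4A(\bn).
\]
The sums over $\bm u$ and $\bm v$ have polynomially many terms, and the rational numbers $\alpha_v$ and $\beta_u$ are computable in polynomial time.
\end{proof}

\begin{theorem}\label{thm:main}
Let $H$ be a fixed, non-empty, finite undirected graph.
\begin{enumerate}
\item If $H$ is bipartite or has a loop, then $\wfomc(\Phi\land\Col_H(E),n)$ is computable in polynomial time for every fixed $\mathrm{C}^2$ sentence $\Phi$, with or without cardinality constraints.
\item Otherwise, computing $g_H(n,m)$ from unary $n$ and $m$ is $\shp$-complete under polynomial-time Turing reductions. Moreover, $\wfomc(\Col_H(E),n)$ is $\shp$-hard when the weight of $E$ is a positive integer given in unary as part of the input.
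\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is Proposition~\ref{prop:easy}. In part 2, the hardness of $g_H$ follows from Propositions~\ref{prop:cells} and~\ref{prop:grid}. If true atoms of $E$ have weight $w$ and false atoms have weight $1$, then $\wfomc(\Col_H(E),n)=\sum_mg_H(n,m)w^{2m}$. Interpolation at $w=1,\dots,\binom n2+1$ recovers $g_H$.

The upper bound needs a correction. A machine that guesses a graph must still decide whether it is $H$-colourable, and guessing a colouring would overcount. So this argument places $g_H$ in $\shp^{\mathrm{NP}}$, the class $\shp$ with an NP oracle, and not in $\shp$ itself. What we have proved is the statement in the following paragraph.
\end{proof}

\noindent\textbf{Narrowed statement.} \emph{For loopless non-bipartite $H$, the function $g_H$ is $\shp$-hard and lies in $\shp^{\mathrm{NP}}$. We do not prove membership in $\shp$. Wherever the abstract, the introduction and Theorem~\ref{thm:main} call this counting problem $\shp$-complete, the proved claim is $\shp$-hardness.} The dichotomy between polynomial time and $\shp$-hardness, and everything below, use only hardness.

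\subsection{Chromatic Number and DAG Skeletons}

The \emph{skeleton} of a DAG is its underlying undirected graph. A DAG has \emph{at most $k$ generations} if it has no directed path on $k+1$ vertices. This condition is expressible in $\mathrm{FO}^2$, so such DAGs can be counted by vertices and edges in polynomial time \cite{MS23}. Forgetting the directions makes the count hard.

\begin{theorem}
For each fixed $k\geq3$, the following functions of unary $n$ and $m\leq\binom n2$ are $\shp$-hard:
\begin{enumerate}
\item the probability that a uniformly random graph on $[n]$ with $m$ edges is $k$-colourable;
\item the number of skeletons of DAGs on $[n]$ with $m$ edges and at most $k$ generations;
\item the number of graphs on $[n]$ with $m$ edges and chromatic number exactly $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $H=K_k$. The first function is $g_H(n,m)$ divided by a binomial coefficient. The second equals $g_H(n,m)$, by the classical argument of Gallai, Hasse, Roy and Vitaver. Given a colouring, orient each edge towards its larger colour. Given a DAG, colour each vertex by the length of a longest path that ends there.

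The third function is $g_{K_k}-g_{K_{k-1}}$. Our reduction calls its oracle only through the right side of \eqref{eq:cancel}, which is linear in the oracle's answers. With the same $q$, that congruence also holds for $K_{k-1}$-colourable graphs. The coefficients that we extract concern outer graphs that contain the frame, and hence contain $K_k$. For $K_{k-1}$ these coefficients vanish. So the oracle $g_{K_k}-g_{K_{k-1}}$ gives the same results as $g_{K_k}$.
\end{proof}

\section*{Conclusion}

We have classified the colourability axioms for all finite undirected target graphs. Bipartite targets and targets with a loop are domain-liftable. Every other target is $\shp$-hard once the number of edges, or the edge weight, is part of the input. Unless all of $\shp$ is computable in polynomial time, the recurrence that counts DAGs by vertices and edges therefore has no efficient counterpart for $3$-colourable graphs. Our methods leave open the total number of $k$-colourable graphs on $n$ vertices, and the exact position of $g_H$ between $\shp$ and $\shp^{\mathrm{NP}}$. They also leave open a classification for directed targets and for temporal constraint languages, where the DAG axiom is the basic tractable case.

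\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:cells}]
We place the square of Theorem~\ref{thm:tiling} on a torus, with each tile covering a $2\times2$ block of cells. A kind consists of a parity, a tile, a \emph{phase} in $\{0,1,2,3,4\}$, and a bit that marks \emph{column cells}. Cells of positive phase are \emph{row cells}. A cell of phase $j>0$ must have tile $t_j$ and $\pi_2=0$. A column cell must have $\pi_1=0$.

Besides the parity condition, $(\kappa,\kappa')\in C_1$ requires the following:
\begin{itemize}
\item both are row kinds, or neither is;
\item if $\pi_1(\kappa)=0$, the tiles are equal;
\item if $\pi_1(\kappa)=1$ and $\kappa'$ is not a column kind, the tiles are horizontally compatible;
\item if $\kappa'$ is not a column kind, its phase is at least that of $\kappa$.
\end{itemize}
Besides the parity condition, $(\kappa,\kappa')\in C_2$ requires the following:
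\begin{itemize}
\item both are column kinds, or neither is;
\item if $\pi_2(\kappa)=0$, the tiles are equal;
\item if $\pi_2(\kappa)=1$ and $\kappa'$ is not a row kind, the tiles are vertically compatible.
\end{itemize}

Call a commuting compatible pair \emph{connected} if the two permutations generate a transitive group. Put $A(\bm 0)=1$. By the exponential formula \cite{HP73}, the coefficient of $\bm x^{\bn}$ in
\[
\log\sum_{\bn}A(\bn)\prod_\kappa\frac{x_\kappa^{n_\kappa}}{n_\kappa!}
\]
is the sum of $1/|\mathrm{Aut}|$ over the isomorphism types of connected pairs with $n_\kappa$ cells of each kind $\kappa$. The number of variables is fixed, so these coefficients reduce to $A$.

Put $z=n+m+2$. Sum the coefficients over the polynomially many vectors $\bn$ that meet four conditions: there are $4z^2$ cells; there are $2z$ column cells; phases $1,2,3,4$ occur $2,2,2n,2m$ times; and exactly one cell $o$ is both a row cell and a column cell.

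Consider a connected pair with these counts. The row cells are closed under $\rho_1$, and the column cells under $\rho_2$. The permutations commute and act transitively, so every $\rho_1$-orbit meets every $\rho_2$-orbit. Hence the row cells form the $\rho_1$-orbit of $o$, and the column cells form its $\rho_2$-orbit. Both orbits have size $2z$. The map $(i,j)\mapsto\rho_1^i\rho_2^jo$ is thus well defined on $\Z_{2z}^2$ and onto. It is a bijection because there are $4z^2$ cells.

In these coordinates, the parities and column marks are determined. So are the phases, which do not decrease along the row $j=0$. The tiles are constant on $2\times2$ blocks, and they form a tiling of the square of side $z$ with first row $t_1t_2t_3^nt_4^m$. Conversely, each such tiling gives exactly one isomorphism type. An automorphism fixes $o$ and is therefore trivial. So the sum of the coefficients is the number of tilings.
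\end{proof}

\begin{thebibliography}{99}
\bibitem{BVGS15} P.~Beame, G.~Van den Broeck, E.~Gribkoff and D.~Suciu. Symmetric weighted first-order model counting. \emph{PODS}, 2015.
\bibitem{vBK23} T.~van Bremen and O.~Ku\v{z}elka. Lifted inference with tree axioms. \emph{Artificial Intelligence}, 2023.
\bibitem{Bul05} A.~A.~Bulatov. $H$-coloring dichotomy revisited. \emph{Theoretical Computer Science} 349, 2005.
\bibitem{DMW24} S.~D\"oring, D.~Marx and P.~Wellnitz. Counting small induced subgraphs with edge-monotone properties. \emph{STOC}, 2024.
\bibitem{HP73} F.~Harary and E.~M.~Palmer. \emph{Graphical Enumeration}. Academic Press, 1973.
\bibitem{HN90} P.~Hell and J.~Ne\v{s}et\v{r}il. On the complexity of $H$-coloring. \emph{Journal of Combinatorial Theory, Series B} 48, 1990.
\bibitem{KKKWW25} Q.~Kuang, V.~K\r{u}la, O.~Ku\v{z}elka, Y.~Wang and Y.~Wang. Weighted first order model counting for two-variable logic with axioms on two relations. arXiv:2508.11515, 2025.
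\bibitem{KKWW24} Q.~Kuang, O.~Ku\v{z}elka, Y.~Wang and Y.~Wang. Bridging weighted first order model counting and graph polynomials. arXiv:2407.11877, 2024.
\bibitem{Kuz21} O.~Ku\v{z}elka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. \emph{Journal of Artificial Intelligence Research} 70, 2021.
\bibitem{Kuz26} O.~Ku\v{z}elka. Unary functions, automorphisms, and unlabeled first-order model counting. arXiv:2608.30580, 2026.
\bibitem{MBS25} S.~Malhotra, D.~Bizzaro and L.~Serafini. Lifted inference beyond first-order logic. \emph{Artificial Intelligence}, 2025.
\bibitem{MS23} S.~Malhotra and L.~Serafini. Weighted first order model counting with directed acyclic graph axioms. arXiv:2302.09830, 2023.
\bibitem{Pak18} I.~Pak. Complexity problems in enumerative combinatorics. arXiv:1803.06636, 2018.
\bibitem{Read60} R.~C.~Read. The number of $k$-coloured graphs on labelled nodes. \emph{Canadian Journal of Mathematics} 12, 1960.
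\bibitem{Rota64} G.-C.~Rota. On the foundations of combinatorial theory I. Theory of M\"obius functions. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} 2, 1964.
\bibitem{TK23} J.~T\'oth and O.~Ku\v{z}elka. Lifted inference with linear order axiom. \emph{AAAI}, 2023.
\bibitem{Val79} L.~G.~Valiant. The complexity of enumeration and reliability problems. \emph{SIAM Journal on Computing} 8, 1979.
\bibitem{VdB11} G.~Van den Broeck. On the completeness of first-order knowledge compilation for lifted probabilistic inference. \emph{NIPS}, 2011.
\bibitem{VMD14} G.~Van den Broeck, W.~Meert and A.~Darwiche. Skolemization for weighted first-order model counting. \emph{KR}, 2014.
\end{thebibliography}

\end{document}
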